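\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\ea}{\mathcal{E}}
\newcommand{\la}{\mathcal{L}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ka}{\kappa}
\newcommand{\De}{\Delta_n}
\newcommand{\BW}{\overline{W}{}}
\newcommand{\wQ}{\widehat{Q}}
\newcommand{\toop}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\tols}{\stackrel{\mathcal{L}-s}{\longrightarrow}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{What the rank test measures without perturbation:\\
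the osculating weights of an It\^o semimartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacod and Podolskij estimate the rank of a volatility matrix from determinants of consecutive increments, after adding simulated noise to remove their degeneracy. We determine what these determinants measure when no noise is added. For a $d$-dimensional It\^o semimartingale with smooth coefficients, the average squared determinant either is negligible to all orders or scales like an integer power of the sampling step. The powers that occur are exactly $d,d+1,\dots,d(d+1)$. Each is a sum of $d$ integer weights, and the rank counts the weights equal to one. We classify the possible weights, estimate them, and prove a feasible central limit theorem with no non-degeneracy assumption. For a diffusion with unknown smooth coefficients, the same statistics recover the growth vector of the Lie brackets from a single path and give a consistent test of H\"ormander's condition.
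\end{abstract}

\section{Introduction}

Singular diffusion matrices appear whenever a few sources of randomness drive many observed quantities, as in factor models for prices or in Langevin dynamics. High frequency data make it possible to study this degeneracy without a parametric model. We consider a $d$-dimensional continuous It\^o semimartingale
\[
dX_t=b_t\,dt+\sigma_t\,dW_t ,
\]
one path of which is observed at the times $i\De$ in a fixed interval $[0,T]$, with $\De\to0$.

The work on this subject has concentrated on the maximal rank $R_T$ of $\sigma_t$ over $[0,T]$. Jacod, Lejay and Talay \cite{JLT} approached it through determinants built from the increments of $X$. When $R_T=d$, the squared determinant of $d$ consecutive increments is on average of order $\De^d$. When $R_T<d$ this leading term vanishes. Jacod and Podolskij \cite{JP} point out that the statistic is then difficult to analyse, and they avoid the difficulty by adding to $X$ an independent Brownian motion multiplied by $\sqrt{\De}$. The order becomes $\De^{2d-R_T}$, and a comparison of two sampling frequencies yields $R_T$. Their test was extended to noisy data in \cite{FP}. Tests based on eigenvalues, together with detection rates, are due to Rei\ss{} and Winkelmann \cite{RW} and, in the presence of a drift, to Steck \cite{St}.

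We ask what information the perturbation erases. That something is erased can be seen in the plane. The three processes
\[
(W_t,\,W_t^2),\qquad \Big(W_t,\int_0^ts\,dW_s\Big),\qquad (W_t,\,W_t)
\]
all have rank one. Their squared determinants are of order $\De^3$, of order $\De^4$, and zero.

We give a complete answer when the coefficients of $X$ are again continuous It\^o semimartingales, and so on to all orders. At each time the process has \emph{weights} $w_1\le\dots\le w_d$, such that in suitable linear coordinates its increments have sizes $\De^{w_1/2},\dots,\De^{w_d/2}$. The results are as follows.
\begin{itemize}
\item If $m_k$ weights are equal to $k$ and $W$ has dimension $q$, then $m_{k+1}\le qm_k+m_{k-1}$ at generic times, and there is no other constraint (Theorem \ref{T1}).
\item The unperturbed statistic scales with the exponent $\min_{t\le T}\sum_jw_j(t)$, which it estimates at rate $\sqrt{\De}$, with a feasible central limit theorem (Theorem \ref{T2}). The weights may vary in time in an arbitrary way. They can also be estimated at any given time from $d+1$ observations (Theorem \ref{T3}).
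\item A perturbation of size $\De^{(\theta-1)/2}$ replaces each $w_j$ by $\min(w_j,\theta)$ (Proposition \ref{P1}). The choice made in \cite{JP} is $\theta=2$, the last value for which the outcome depends on the rank alone.
\item If $X$ solves a stochastic differential equation, the weights of the vector of monomials in $X$ determine the growth vector of the Lie brackets (Theorem \ref{T4}). For example, the data distinguish Brownian motion on the Heisenberg group from a diffusion on an unknown surface of $\R^3$, although both have rank two.
\end{itemize}
The tests cited above all concern $m_1$. As far as we know, neither the numbers $m_k$ for $k\ge2$ nor the degenerate determinant statistic have been treated before.

Upper bounds for the determinants come from the stochastic Taylor formula \cite{BA}. Related small-time rescalings of hypoelliptic diffusions with known coefficients are studied in \cite{Ha,FH}. The main point is the matching lower bound: the leading term is a determinant of combinations of iterated integrals, and we must show that it never vanishes. We do this by degenerating it to a product of generalized Vandermonde determinants, in the spirit of the treatment of Wronskians in \cite{BD}. Several other ideas are borrowed. The weights are a stochastic version of the orders of contact of a curve with its osculating spaces, and a similar sum of degrees governs volumes of simplices on submanifolds in \cite{Gr}. The ratio of two frequencies and the parity argument that removes the bias come from \cite{JP}. The relation between brackets and orders of vanishing of functions is that of Bella\"iche \cite{Be}, and monomials in the data are used in \cite{BKSW} to learn algebraic varieties.

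Section \ref{S2} introduces the weights, classifies them and defines the statistics. Section \ref{S3} contains the limit theorems and the tests. Section \ref{S4} deals with H\"ormander's condition, and Section \ref{S5} collects the proofs.

\section{Model, assumptions and the osculating weights}\label{S2}

\subsection{The setting}

Let $W$ be a $q$-dimensional Brownian motion, $q\ge1$, on a filtered space $(\Omega,\f,(\f_t)_{t\ge0},\PP)$ satisfying the usual conditions. Let $\s$ be the largest class of real continuous adapted processes such that every $Y\in\s$ can be written as
\begin{equation}\label{ito}
Y_t=Y_0+\int_0^tb_s\,ds+\sum_{a=1}^q\int_0^t\sigma^a_s\,dW^a_s\qquad\text{with }b,\sigma^1,\dots,\sigma^q\in\s .
\end{equation}
By It\^o's formula, a $C^\infty$ function of finitely many elements of $\s$ is in $\s$.

\medskip\noindent\textbf{Assumption (H$_\infty$).} The components of $X$ belong to $\s$.
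\medskip

This assumption is in force throughout. It holds if $X$ is a smooth function of a non-exploding diffusion with smooth coefficients, so it allows for stochastic volatility and for any number of hidden factors. It is stronger than the assumption of \cite{JP}, and Remark \ref{R2} shows that some strengthening is unavoidable.

For $Y$ as in \eqref{ito} we set $D_aY=\sigma^a$ for $a\ge1$ and $D_0Y=b-\frac12\sum_{a\ge1}D_aD_aY$. With $W^0_t=t$, this gives the Stratonovich form
\begin{equation}\label{strat}
dY=\sum_{a=0}^qD_aY\circ dW^a .
\end{equation}
The operators $D_a$ map $\s$ to itself and obey the ordinary chain rule. We give the letter $0$ the weight $2$ and the letters $1,\dots,q$ the weight $1$. The weight $|\al|$ of a word $\al=a_1\cdots a_m$ is the sum of the weights of its letters, and $D_\al=D_{a_1}\cdots D_{a_m}$.

\subsection{The weights and the testing hypotheses}

Let $u=(u_\al)$ be a family of vectors of $\R^d$ indexed by the non-empty words. We put $\ea_0(u)=\{0\}$ and, for $k\ge1$ and $1\le j,p\le d$,
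\begin{equation}\label{flag}
\begin{aligned}
\ea_k(u)&=\operatorname{span}\{u_\al:|\al|\le k\},&\qquad m_k(u)&=\dim\ea_k(u)-\dim\ea_{k-1}(u),\\
w_j(u)&=\inf\{k:\dim\ea_k(u)\ge j\},& Q_p(u)&=w_1(u)+\dots+w_p(u).
\end{aligned}
\end{equation}
The conventions are $\inf\emptyset=\infty$, $w_0=Q_0=0$, $m_0=1$ and $m_{-1}=0$. For the family $u_t=(D_\al X_t)_\al$ we write $\ea_k(t)$, $m_k(t)$, $w_j(t)$ and $Q_p(t)$. We call $w_1(t),\dots,w_d(t)$ the \emph{osculating weights} of $X$ at time $t$. Note that $m_1(t)$ is the rank of $\sigma_t$.

The function $t\mapsto\dim\ea_k(t)$ is lower semi-continuous, so the sets $\{t:Q_p(t)\le K\}$ are open. Therefore the \emph{exponent}
\[
Q_{p,T}=\min_{t\in[0,T]}Q_p(t)
\]
is $\f_T$-measurable, and the minimum is attained on a set containing an interval. Our hypotheses are the events $\Omega^Q_{p,T}=\{Q_{p,T}=Q\}$. They refine the hypotheses on the rank, because $R_T=\max\{p:Q_{p,T}=p\}$.

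\begin{theo}\label{T1}
a) Almost surely, for every $k\ge0$, the open intervals on which $m_1,\dots,m_k$ are constant have a dense union, and on each of them
\begin{equation}\label{ineq}
m_{k+1}\le q\,m_k+m_{k-1}.
\end{equation}

b) Conversely, let $(m_k)_{k\ge1}$ be non-negative integers, with sum at most $d$, which satisfy \eqref{ineq} for all $k\ge0$. Then some process satisfying (H$_\infty$) has $m_k(t)=m_k$ for all $k$ and $t$.

c) Almost surely $Q_{p,T}\in\{p,p+1,\dots,p(p+1)\}\cup\{\infty\}$. If $q\ge p$, each of these values is taken with probability one by some process satisfying (H$_\infty$).

d) Almost surely, $Q_{p,T}=\infty$ if and only if every open subinterval of $[0,T]$ contains an open interval on which the path stays in an affine subspace of dimension less than $p$.
\end{theo}

\begin{rem}
In the plane, the finite weights allowed by \eqref{ineq} are $(1,1)$, $(1,2)$, $(1,3)$, $(2,3)$ and $(2,4)$. Examples are a planar Brownian motion, $(W,W^2)$, $(W,\int s\,dW_s)$, $(t,\int W_s\,ds)$ and $(t,t^2)$. The process $(W,\int W_s\,ds)$ has the weights $(1,2)$ when $W_t\neq0$ and $(1,3)$ when $W_t=0$. In dimension three, $(1,1,3)$ and $(1,2,2)$ both occur. They have the same sum and different ranks, so the exponent of the unperturbed $d\times d$ determinant does not determine the rank.
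\end{rem}

\subsection{The statistics}

Fix $p\in\{1,\dots,d\}$. For $x_1,\dots,x_p\in\R^d$, the number $|x_1\wedge\dots\wedge x_p|^2$ is the Gram determinant of these vectors. For $p=d$ it is their squared determinant. We put $t_i=2ip\De$ and $M=p(p+1)+1$, and for $\ka=1,2$ we define
\begin{equation}\label{stat}
G^{n,\ka}_i=\bigwedge_{j=1}^p\big(X_{t_i+j\ka\De}-X_{t_i+(j-1)\ka\De}\big),\qquad
S^{n,\ka}=(\ka\De)^M+2p\De\sum_i|G^{n,\ka}_i|^2 .
\end{equation}
Here and below $i$ runs from $0$ to $[T/2p\De]-1$. For $p=d$ the sums are, up to normalization, those of \cite{JP} with the perturbation removed. The deterministic term $(\ka\De)^M$ only matters when $Q_{p,T}=\infty$. The estimators of the exponent and of the asymptotic variance are
\begin{equation}\label{est}
\wQ_p(n,T)=\log_2\frac{S^{n,2}}{S^{n,1}},\qquad
U(n,T)=\frac{4p^2\De}{(\log2)^2}\sum_i\Big(\frac{|G_i^{n,2}|^2}{S^{n,2}}-\frac{|G_i^{n,1}|^2}{S^{n,1}}\Big)^2 .
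\end{equation}

\section{The asymptotic results and tests for the exponent}\label{S3}

\subsection{Notation}

Let $\BW$ be a $q$-dimensional Brownian motion and $\BW^0_s=s$. Its iterated integrals are defined by $J^\emptyset=1$ and $J^{\al a}_s=\int_0^sJ^\al\circ d\BW^a$. For a family $u$ and times $\mathbf s=(s_0,\dots,s_p)$ with $0\le s_0<\dots<s_p$ we set
\begin{equation}\label{Pi}
A_k(u,s)=\sum_{|\al|=k}u_\al J^\al_s,\qquad
\Pi_K(u;\mathbf s)=\sum_{\substack{k_1+\dots+k_p=K\\k_j\ge1}}\ \bigwedge_{j=1}^p\big(A_{k_j}(u,s_j)-A_{k_j}(u,s_{j-1})\big).
\end{equation}
By Brownian scaling, the law of $\Pi^\ka_K(u)=\ka^{-K/2}\,\Pi_K(u;(0,\ka,\dots,p\ka))$ does not depend on $\ka$. The functions
\[
\Gamma_K(u)=\E\,|\Pi^1_K(u)|^2,\qquad \Theta_K(u)=\E\Big[\big(|\Pi^2_K(u)|^2-|\Pi^1_K(u)|^2\big)^2\Big]
\]
are polynomials in finitely many of the $u_\al$. The next lemma is the reason why no perturbation is needed.

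\begin{lem}\label{L0}
Let $u$ and $\mathbf s$ be arbitrary and non-random.

a) If $K<Q_p(u)$, then $\Pi_K(u;\mathbf s)=0$.

b) If $K=Q_p(u)<\infty$, then $\Pi_K(u;\mathbf s)\ne0$ almost surely. In particular $\Gamma_K(u)>0$.

c) If $K=Q_p(u)<p(p+1)$, then $\Theta_K(u)>0$.
\end{lem}

\subsection{The limiting results}

We write $\tols$ for stable convergence in law, and $\Phi$ for a standard normal variable that is defined on an extension of the space and is independent of $\f$.

\begin{theo}\label{T2}
a) Let $p\le Q\le p(p+1)$. In restriction to $\Omega^Q_{p,T}$ we have, for $\ka=1,2$,
\begin{equation}\label{lln}
(\ka\De)^{-Q}S^{n,\ka}\toop\int_0^T\Gamma_Q(u_t)\,dt>0,
\end{equation}
and moreover
\begin{equation}\label{clt}
\frac{\wQ_p(n,T)-Q}{\sqrt{\De}}\tols\sqrt{U_T}\,\Phi,\qquad
U(n,T)\toop U_T:=\frac{2p\int_0^T\Theta_Q(u_t)\,dt}{\big(\log2\int_0^T\Gamma_Q(u_t)\,dt\big)^2}.
\end{equation}
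If $Q<p(p+1)$, then $U_T>0$ on this set.

b) In restriction to $\Omega^\infty_{p,T}$ we have $\wQ_p(n,T)=M+O_\PP(\De)$ and $U(n,T)\toop0$.
\end{theo}

A single block of observations is enough to estimate the weights at a given time $t\in[0,T)$. Put $i_n=[t/\De]+2$ and
\[
\widetilde Q^n_p(t)=\frac1{\log\De}\,\log\Big|\bigwedge_{j=1}^p\big(X_{(i_n+j)\De}-X_{(i_n+j-1)\De}\big)\Big|^2 ,
\]
with the value $+\infty$ if the exterior product vanishes, and with $\widetilde Q^n_0(t)=0$.

\begin{theo}\label{T3}
For every $t\in[0,T)$ we have $\widetilde Q^n_p(t)=Q_p(t)+O_\PP(1/|\log\De|)$ on $\{Q_p(t)<\infty\}$, and $\widetilde Q^n_p(t)\toop\infty$ on $\{Q_p(t)=\infty\}$.
\end{theo}

The weights need not be constant near $t$. Given an integer $N$, round the differences $\widetilde Q^n_p(t)-\widetilde Q^n_{p-1}(t)$ for $p=1,2,\dots$, and stop before the first one that exceeds $N$. With probability tending to one, this produces the exact list of the weights $w_j(t)\le N$.

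We now describe the effect of a perturbation. Let $\theta>0$, and let $W'$ be a $d$-dimensional Brownian motion independent of $\f$. Let $S^{n,\ka}(\theta)$ be defined by \eqref{stat} with $p=d$, without the term $(\ka\De)^M$, and with $X$ replaced by $X+(\ka\De)^{(\theta-1)/2}W'$.

\begin{prop}\label{P1}
For every $\theta>0$,
\[
\log_2\frac{S^{n,2}(\theta)}{S^{n,1}(\theta)}\toop\min_{t\in[0,T]}\ \sum_{j=1}^d\min(w_j(t),\theta).
\]
\end{prop}

When the weights are constant in time, the limit is a concave polygonal function of $\theta$ whose corners are the finite weights. For $1\le\theta\le2$ it always equals $R_T+\theta(d-R_T)$, and $\theta=2$ gives the limit $2d-R_T$ of \cite{JP}. For $\theta>2$ it is no longer a function of $R_T$, as the weights $(1,\dots,1,2)$ and $(1,\dots,1,\infty)$ show.

\begin{rem}\label{R2}
Under the assumption of \cite{JP} alone, the exponent need not be an integer. Take $X_t=(t,t^2/2,g(t))$, where $g''$ is an $\f_0$-measurable fractional Brownian motion with index $H\in(0,1)$. The determinant of three consecutive increments of length $h$ is $h^3$ times the third difference of $g$. These differences form a stationary ergodic Gaussian sequence, which scales like $h^{2+H}$. Hence $\wQ_3(n,T)\toop10+2H$.
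\end{rem}

\subsection{Tests for the exponent}

Let $\epsilon\in(0,1)$ and let $z_\epsilon$ satisfy $\PP(|\Phi|>z_\epsilon)=\epsilon$. For the null hypothesis $\Omega^Q_{p,T}$ we use the critical region
\[
\mathcal C_n=\Big\{|\wQ_p(n,T)-Q|>z_\epsilon\sqrt{\De\,U(n,T)}\Big\}.
\]

\begin{cor}\label{C1}
Let $p\le Q<p(p+1)$, and let $A\in\f$ have positive probability. Then $\PP(\mathcal C_n\mid A)\to\epsilon$ if $A\subset\Omega^Q_{p,T}$, and $\PP(\mathcal C_n\mid A)\to1$ if $A\cap\Omega^Q_{p,T}=\emptyset$. Moreover, the integer nearest to $\wQ_p(n,T)$ equals $\min(Q_{p,T},M)$ with probability tending to one.
\end{cor}

The last statement also covers the two remaining null hypotheses, $Q=p(p+1)$ and $Q=\infty$. None of these procedures involves simulation or a tuning parameter. As in \cite{JP}, the asymptotics are for a fixed process observed without error.

\section{A test for H\"ormander's condition}\label{S4}

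In this section $X$ is a non-exploding solution of
\begin{equation}\label{sde}
dX_t=V_0(X_t)\,dt+\sum_{a=1}^qV_a(X_t)\circ dW^a_t ,
\end{equation}
where $q$ and the $C^\infty$ vector fields $V_a$ on $\R^d$ are unknown. The weight of an iterated Lie bracket is the total weight of its letters, and the fields $V_a$ themselves count as brackets. Let $L_k(x)$ be the span of the values at $x$ of the brackets of weight at most $k$, with $L_0(x)=\{0\}$. The sequence $(\dim L_k(x))_k$ is the \emph{growth vector} at $x$. We set
\[
\ell_k(x)=\dim L_k(x)-\dim L_{k-1}(x),\qquad \Lambda_T=\max_{t\in[0,T]}\ \sup_k\ \dim L_k(X_t).
\]
Thus $\Lambda_T=d$ means that $V_0,\dots,V_q$ satisfy H\"ormander's condition at some point of the path.

The weights of $X$ do not separate the effect of brackets from that of curvature. For instance, with $q=2$, the two processes
\begin{equation}\label{heis}
\Big(W^1,W^2,\int W^1dW^2\Big)\qquad\text{and}\qquad\big(W^1,W^2,W^1W^2\big)
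\end{equation}
both have the weights $(1,1,2)$, but the first is hypoelliptic and the second lives on a surface. We therefore pass to the vector $X^{(N)}$ of all monomials of degrees $1,\dots,N$ in the components of $X$. It is observed whenever $X$ is, it satisfies (H$_\infty$), and its dimension is $d_N=\binom{N+d}{d}-1$. Quantities attached to it carry the superscript $(N)$.

\begin{theo}\label{T4}
Under \eqref{sde}, for all $N$ and $t$ we have the identity of formal power series
\begin{equation}\label{hilb}
1+\sum_{k\ge1}m^{(N)}_k(t)\,z^k\ \equiv\ \prod_{k\ge1}(1-z^k)^{-\ell_k(X_t)}\qquad\text{modulo }z^{N+1}.
\end{equation}
Consequently, for each $t\in[0,T)$ there is a function of $\De$ and of $d_N+1$ consecutive observations which equals $(\ell_1(X_t),\dots,\ell_N(X_t))$ with probability tending to one, whatever the coefficients are.
\end{theo}

The estimator is obtained by applying Theorem \ref{T3} to $X^{(N)}$ and solving \eqref{hilb} for $\ell_1,\ell_2,\dots$ in turn. The point $X_t$ may be a singular point of the growth vector.

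H\"ormander's condition involves brackets of unbounded length, but a single exponent decides whether it holds somewhere on the path. For $e\ge1$, let $\underline Q_e(p)$ and $\overline Q_e(p)$ be the sums of the $p$ smallest terms, counted with multiplicity, of the respective families
\[
\mu_1+\mu_2+\dots+\mu_e\qquad\text{and}\qquad2\mu_1+4\mu_2+\dots+2e\mu_e,\qquad\mu\in\N^e\setminus\{0\},
\]
where $\N=\{0,1,\dots\}$. For $e=0$ both are set to $\infty$. Each family has of the order of $k^e$ terms below $k$, so both sums are of exact order $p^{1+1/e}$ as $p\to\infty$. We can thus fix an integer $p$, depending only on $d$, such that
\begin{equation}\label{sep}
\overline Q_e(p)<\underline Q_{e-1}(p),\qquad e=1,\dots,d .
\end{equation}

\begin{theo}\label{T5}
Assume \eqref{sde} and \eqref{sep}, and let $N=2p$. Then almost surely
\begin{equation}\label{sand}
\underline Q_{\Lambda_T}(p)\le Q^{(N)}_{p,T}\le\overline Q_{\Lambda_T}(p).
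\end{equation}
Hence the number of $e\in\{1,\dots,d\}$ with $\wQ^{(N)}_p(n,T)<\overline Q_e(p)+\frac12$ equals $\Lambda_T$ with probability tending to one. In particular, $\{\Lambda_T=d\}$ can be tested against its complement with both error probabilities tending to zero.
\end{theo}

\begin{rem}
Applied to $(t,X_t)$, the theorem gives a test of the parabolic H\"ormander condition. Condition \eqref{sep} guards against all growth vectors at once and requires a large $p$; for $d=2$ one can take $p=17$. Specific questions need much less. By \eqref{hilb}, the exponent $Q^{(2)}_{6,T}$ equals $10$ when $(\ell_1,\ell_2)=(2,1)$ along the path, and it is at least $11$ when $(\ell_1,\ell_2)=(2,0)$. So Corollary \ref{C1}, applied to monomials of degree at most two, separates the two situations in \eqref{heis}.
\end{rem}

\section{Proofs}\label{S5}

Subsection \ref{S51} is algebraic and proves Lemma \ref{L0}. Subsection \ref{S52} gives the stochastic expansion, from which the results of Section \ref{S3} are derived in Subsection \ref{S53}. Theorem \ref{T1} is proved in Subsection \ref{S54} by differentiating linear relations along the path. Its parts a)--c) use none of the limit theory, and part d) uses only Theorem \ref{T3}. Subsection \ref{S55} treats Section \ref{S4}.

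\subsection{Determinants of iterated integrals}\label{S51}

The first lemma is standard, and we recall its proof. We use H\"ormander's theorem in the following form \cite{Ho,IK}. Consider a non-exploding Stratonovich equation with smooth coefficients on a manifold. If the diffusion fields and their iterated brackets with all the fields, drift included, span every tangent space, then the transition probabilities at positive times have densities.

\begin{lem}\label{L1}
Fix $N\ge2$. There are a continuous process $y$ with values in some $\R^\nu$, with $y_0=0$, and linearly independent polynomials $P_\al(s,y)$, $|\al|\le N$, such that:

(i) $J^\al_s=P_\al(s,y_s)$;

(ii) $P_\al$ is homogeneous of degree $|\al|$, when $s$ has degree $2$ and the coordinates of $y$ have suitable positive degrees;

(iii) $(y_{s_1},\dots,y_{s_m})$ has a density whenever $0<s_1<\dots<s_m$.
\end{lem}

\begin{proof}
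Consider the algebra of non-commutative polynomials in $e_0,\dots,e_q$, modulo the words $e_\al$ of weight greater than $N$. In the Lie algebra generated by $e_0,\dots,e_q$, let $\mathfrak h$ be the ideal generated by $e_1,\dots,e_q$. The group $\mathbb H=\exp\mathfrak h$ is diffeomorphic to $\mathfrak h$ and is normalized by $\exp(se_0)$. The process $g_s=\exp(-se_0)\sum_\al J^\al_se_\al$ starts at $1$ and solves the linear equation
\[
dg=(ge_0-e_0g)\,ds+\sum_{a\ge1}ge_a\circ d\BW^a ,
\]
whose vector fields are tangent to $\mathbb H$. For $z\in\mathfrak h$ and $0\le a\le q$, the bracket of the field number $a$ with the field $g\mapsto gz$ is $g\mapsto g[e_a,z]$. So H\"ormander's theorem applies on $\mathbb H$.

Let $y_s$ be the vector of coordinates of $\log g_s$ in a homogeneous basis of $\mathfrak h$. Then (iii) follows from the Markov property. Properties (i) and (ii) hold if $P_\al(s,y)$ is the coefficient of $e_\al$ in $\exp(se_0)\exp(y)$.

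A linear relation among the $P_\al$ is a linear form which vanishes on the group $\exp(\R e_0)\mathbb H$. It then vanishes on all products $\exp(s_1e_{a_1})\cdots\exp(s_me_{a_m})$. Applying $\partial_{s_1}\cdots\partial_{s_m}$ at $0$ shows that it vanishes on every word.
\end{proof}

The time variable $s$ is not random, so independence of polynomials in $(s,y)$ does not by itself make a determinant at prescribed times non-zero. The next lemma supplies this from homogeneity and the positivity of the times.

\begin{lem}\label{L2}
Let $f_1,\dots,f_m$ be linearly independent polynomials in $(s,y)$, each homogeneous in the above sense, and let $0<s_1<\dots<s_m$. Then
\[
F(y_1,\dots,y_m)=\det\big(f_j(s_i,y_i)\big)_{1\le i,j\le m}
\]
is a non-zero polynomial on $(\R^\nu)^m$. It is non-constant if some $f_j$ depends on $y$.
\end{lem}

\begin{proof}
Choose $\lambda\in(0,\infty)^\nu$ such that $\mu\mapsto\lambda\cdot\mu$ is injective on $\N^\nu$. In a homogeneous polynomial, each monomial $y^\mu$ comes with a single power of $s$. Call the term with the largest value of $\lambda\cdot\mu$ the leading term. Gaussian elimination among the $f_j$ of equal degree multiplies $F$ by a non-zero constant and preserves their span. We may therefore assume that the leading terms are pairwise distinct monomials $s^{c_j}y^{\mu_j}$.

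For $x>0$ write $x^\lambda y$ for the vector with coordinates $x^{\lambda_l}y^l$. Then
\begin{equation}\label{degen}
\lim_{x\to\infty}x^{-\sum_j\lambda\cdot\mu_j}\,F(x^\lambda y_1,\dots,x^\lambda y_m)=\det\big(s_i^{c_j}y_i^{\mu_j}\big)_{i,j}.
\end{equation}
Partition $\{1,\dots,m\}$ into the classes $C$ on which $j\mapsto\mu_j$ is constant. On the right side, the monomial $\prod_iy_i^{\mu_i}$ arises exactly from the permutations which preserve every class. Its coefficient is therefore
\[
\prod_C\det\big(s_i^{c_j}\big)_{i,j\in C}.
\]
Within a class the $c_j$ are distinct. By Descartes' rule of signs, a non-zero polynomial with at most $|C|$ terms has fewer than $|C|$ positive roots, so every factor is non-zero. Hence the limit \eqref{degen} is a non-zero polynomial, and $F\neq0$. If some $f_j$ depends on $y$, then $\sum_j\lambda\cdot\mu_j>0$, and \eqref{degen} shows that $F$ is unbounded.
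\end{proof}

\begin{proof}[Proof of Lemma \ref{L0}]
a) In a summand of \eqref{Pi}, the $j$th factor lies in $\ea_{k_j}$. Let $k_{(1)}\le\dots\le k_{(p)}$ be the ordered indices. If the summand is non-zero, then $\ea_{k_{(j)}}$ contains $j$ independent vectors, so $k_{(j)}\ge w_j$ for each $j$. Hence $K\ge Q_p(u)$.

b) Apply Lemma \ref{L1} with $N=K+1$. At most $m_k$ of the indices $j\le p$ have $w_j=k$. We can thus choose linear forms $\xi_1,\dots,\xi_p$ such that $\xi_j$ vanishes on $\ea_{w_j-1}$ and, for each $k$, the forms with $w_j=k$ are linearly independent on $\ea_k$. Put
\[
f_j=\sum_{|\al|=w_j}\xi_j(u_\al)\,P_\al ,
\]
which is homogeneous of degree $w_j$. Suppose that a combination of the $f_j$ of degree $k$ vanishes. Since the $P_\al$ are independent, the same combination of the $\xi_j$ annihilates all $u_\al$ with $|\al|=k$. It also annihilates $\ea_{k-1}$, hence $\ea_k$, so it is trivial. Thus $f_0=1,f_1,\dots,f_p$ are linearly independent.

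The value of $\xi_1\wedge\dots\wedge\xi_p$ on $\Pi_K(u;\mathbf s)$ is the coefficient of $z^K$ in
\[
\det\Big(\sum_{k=1}^Kz^k\,\xi_j\big(A_k(u,s_i)-A_k(u,s_{i-1})\big)\Big)_{1\le i,j\le p}.
\]
Column $j$ is divisible by $z^{w_j}$, and $K=\sum_jw_j$. So this coefficient equals
\begin{equation}\label{minor}
\det\big(f_j(s_i,y_{s_i})-f_j(s_{i-1},y_{s_{i-1}})\big)_{1\le i,j\le p}.
\end{equation}
By row operations, \eqref{minor} is $\det(f_j(s_i,y_{s_i}))_{1\le i,j\le p}$ if $s_0=0$, and it is $\det(f_j(s_i,y_{s_i}))_{0\le i,j\le p}$ if $s_0>0$. In both cases Lemmas \ref{L1} and \ref{L2} show that it is a non-zero polynomial of a random vector with a density. It is therefore almost surely non-zero.

c) If no $f_j$ depended on $y$, then $f_1,\dots,f_p$ would be multiples of distinct positive powers of $s$. This would give $K\ge2+4+\dots+2p=p(p+1)$. So the polynomial \eqref{minor} is non-constant by Lemma \ref{L2}. It follows that $|\Pi^1_K(u)|^2=\varphi(y_1,\dots,y_p)$ for a polynomial $\varphi$ which is unbounded, hence non-constant. By homogeneity,
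\[
|\Pi^2_K(u)|^2=\varphi(\delta y_2,\delta y_4,\dots,\delta y_{2p}),
\]
where $\delta$ multiplies each coordinate of degree $l$ by $2^{-l/2}$. Let $i$ be the largest index such that $\varphi$ depends on its $i$th argument. The second polynomial depends on $y_{2i}$ and the first does not. Their difference is thus a non-zero polynomial of $(y_1,\dots,y_{2p})$, and it is almost surely non-zero.
\end{proof}

\subsection{The stochastic expansion}\label{S52}

Fix an integer $N\geq 1$. For $t\ge0$ and $0<h\le1$ we compute the variables in \eqref{Pi} from
\[
\BW_s=h^{-1/2}(W_{t+sh}-W_t),
\]
which is a Brownian motion independent of $\f_t$. Iterate \eqref{strat}, and stop as soon as the weight of a word exceeds $N$. This gives
\begin{equation}\label{taylor}
X_{t+sh}-X_t=\sum_{k=1}^Nh^{k/2}A_k(u_t,s)+h^{(N+1)/2}\rho .
\end{equation}
The last term is a finite sum of iterated Stratonovich integrals over $[t,t+sh]$, indexed by words $\al$ of weight $N+1$ or $N+2$, with innermost integrand $D_\al X$. In It\^o form it is a linear combination of iterated integrals of weight at least $N+1$, with innermost integrands $D_\be X$, $|\be|\le N+3$.

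Let $\tau_m$ be the first time at which one of the $|D_\be X|$ with $1\le|\be|\le N+3$ is at least $m$. Then $\tau_m\uparrow\infty$. Before $\tau_m$, the integrals are unchanged if their innermost integrands are multiplied by $1_{[0,\tau_m)}$. The Burkholder--Davis--Gundy and H\"older inequalities then show that $\rho\,1_{\{t+sh<\tau_m\}}$ is bounded in every $L^r$, $r<\infty$, uniformly in $t$, in $h\le1$ and in $s$ in a bounded set.

We now replace $\rho$ by this truncated variable and $u_t$ by $u_t1_{\{t<\tau_m\}}$, and we work on the event $\{\tau_m>T\}$, where nothing changes. This is enough for convergence in probability and for stable convergence. After this localization, all remainders have uniformly bounded moments, and the relevant components of $u$ are bounded, adapted and c\`adl\`ag.

Taking exterior products in \eqref{taylor} gives
\begin{equation}\label{wedge}
\bigwedge_{j=1}^p\big(X_{t+s_jh}-X_{t+s_{j-1}h}\big)=\sum_{K\le N}h^{K/2}\,\Pi_K(u_t;\mathbf s)+h^{(N+1)/2}\rho',
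\end{equation}
where $\rho'$ again has uniformly bounded moments. Finally, the number of non-zero letters in $\al$ has the parity of $|\al|$. Therefore
\begin{equation}\label{par}
\text{replacing $\BW^1,\dots,\BW^q$ by their negatives multiplies $\Pi_K$ by $(-1)^K$.}
\end{equation}

\subsection{Proof of the results of Section \ref{S3}}\label{S53}

\begin{proof}[Proof of Theorem \ref{T2}]
1) Let $Q\le p(p+1)$. Apply \eqref{wedge} with $t=t_i$, $h=\De$ and $N=Q+1$, and set
\[
\zeta^\ka_i=|\Pi^\ka_Q(u_{t_i})|^2,\qquad\chi^\ka_i=\big\langle\Pi^\ka_Q(u_{t_i}),\Pi^\ka_{Q+1}(u_{t_i})\big\rangle .
\]
These variables are defined on all of $\Omega$, are $\f_{t_{i+1}}$-measurable and have uniformly bounded moments. We have $\E(\zeta_i^\ka\mid\f_{t_i})=\Gamma_Q(u_{t_i})$, and $\E(\chi^\ka_i\mid\f_{t_i})=0$ by \eqref{par}. On $\Omega^Q_{p,T}$, Lemma \ref{L0}a) removes the terms with $K<Q$, so that
\begin{equation}\label{sq}
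(\ka\De)^{-Q}|G^{n,\ka}_i|^2=\zeta^\ka_i+2\sqrt{\ka\De}\,\chi^\ka_i+\De\,\rho^\ka_i ,
\end{equation}
where the $\rho_i^\ka$ have uniformly bounded moments. By orthogonality, $\sum_i\chi^\ka_i=O_\PP(\De^{-1/2})$. Since $M\ge Q+1$, we obtain on $\Omega^Q_{p,T}$
\begin{equation}\label{red}
(\ka\De)^{-Q}S^{n,\ka}=2p\De\sum_i\zeta^\ka_i+O_\PP(\De).
\end{equation}

2) The sum $\De\sum_i(\zeta^\ka_i-\Gamma_Q(u_{t_i}))$ has second moment $O(\De)$. The convergence in \eqref{lln} thus follows from \eqref{red} and the convergence of Riemann sums. On $\Omega^Q_{p,T}$ we have $Q_p(t)=Q$ on some interval. By Lemma \ref{L0} the limit is positive, and so is $\int_0^T\Theta_Q(u_t)\,dt$ if $Q<p(p+1)$.

3) Put $\eta_i=2p\sqrt{\De}\,(\zeta^2_i-\zeta^1_i)$. These are martingale differences. By \cite[Theorem IX.7.28]{JS}, we have $\sum_i\eta_i\tols\sqrt{C_T}\,\Phi$ provided that $C$ is continuous and, for all $t\le T$,
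\[
\sum_{t_{i+1}\le t}\E(\eta_i^2\mid\f_{t_i})\toop C_t,\qquad
\sum_i\E(\eta_i^4\mid\f_{t_i})\toop0,\qquad
\E\big(\eta_i(Y_{t_{i+1}}-Y_{t_i})\mid\f_{t_i}\big)=0,
\]
where $Y$ is any component of $W$ or any bounded martingale orthogonal to $W$.

The first condition holds with $C_t=2p\int_0^t\Theta_Q(u_s)\,ds$, because $\E(\eta_i^2\mid\f_{t_i})=4p^2\De\Theta_Q(u_{t_i})$. The second sum is $O(\De)$. The third condition holds for the components of $W$ because $\eta_i$ is even in $\BW$, by \eqref{par}. It holds for $Y$ orthogonal to $W$ because, by martingale representation, $\eta_i$ is a stochastic integral with respect to $W$ over $(t_i,t_{i+1}]$.

By \eqref{red}, \eqref{lln} and an expansion of the logarithm, we have on $\Omega^Q_{p,T}$
\[
\frac{\wQ_p(n,T)-Q}{\sqrt{\De}}=\frac{\sum_i\eta_i}{\log2\int_0^T\Gamma_Q(u_t)\,dt}+o_\PP(1).
\]
This proves the first part of \eqref{clt}.

4) By \eqref{sq} and the argument of step 2, for $\ka,\ka'\in\{1,2\}$ we have on $\Omega^Q_{p,T}$
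\[
2p\De\sum_i\frac{|G_i^{n,\ka}|^2\,|G_i^{n,\ka'}|^2}{(\ka\De)^Q(\ka'\De)^Q}\toop\int_0^T\E\big(|\Pi^\ka_Q(u)|^2|\Pi^{\ka'}_Q(u)|^2\big)\Big|_{u=u_t}dt .
\]
Expanding the square in \eqref{est} and using \eqref{lln} gives $U(n,T)\toop U_T$.

5) On $\Omega^\infty_{p,T}$ all the $\Pi_K$ vanish. By \eqref{wedge} with $N=M$, the variables $\De^{-M-1}|G^{n,\ka}_i|^2$ agree on this set with variables that have uniformly bounded moments. Hence $(\ka\De)^{-M}S^{n,\ka}=1+O_\PP(\De)$ and $U(n,T)=O_\PP(\De^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
On $\Omega^Q_{p,T}$, the ratio $(\wQ_p(n,T)-Q)/\sqrt{\De U(n,T)}$ converges stably to $\Phi$, which gives the level. By Theorem \ref{T1}c), the cases of Theorem \ref{T2} exhaust $\Omega$ up to a null set. So $\wQ_p(n,T)\toop\min(Q_{p,T},M)$ and $\De U(n,T)\toop0$, which gives the other two claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
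We expand at the time $t$ itself, which need not be an observation time. Apply \eqref{wedge} with $h=\De$ and $s^n_j=i_n+j-t/\De$, so that $s^n_0\in[1,2]$. Let $G_n$ be the exterior product in the definition of $\widetilde Q^n_p(t)$. For finite $Q$, on $\{Q_p(t)=Q\}$ we have
\[
\De^{-Q/2}G_n=\Pi_Q(u_t;\mathbf s^n)+o_\PP(1).
\]
The pair $(u_t,\BW)$ has independent components, and its law does not depend on $n$. Every subsequence has a further subsequence along which $\mathbf s^n$ tends to some $\mathbf s$. Along it, by continuity of the iterated integrals, $(u_t,\Pi_Q(u_t;\mathbf s^n))$ converges in law to $(u_t,\Pi_Q(u_t;\mathbf s))$. By Lemma \ref{L0}b), the last variable is almost surely non-zero on $\{Q_p(t)=Q\}$. So $\log(\De^{-Q}|G_n|^2)$ is tight on this set, which is the first claim. On $\{Q_p(t)=\infty\}$ we have $|G_n|^2=O_\PP(\De^N)$ for every $N$, which is the second.
\end{proof}

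\begin{proof}[Proof of Proposition \ref{P1}]
Write $h=\ka\De$. In block $i$ the perturbed increments are $x_{i,j}+h^{\theta/2}g_{i,j}$, $1\le j\le d$, where the $x_{i,j}$ are the increments of $X$ and the $g_{i,j}$ are independent standard normal vectors. Expand the determinant according to the set $I$ of columns in which $x_{i,j}$ is chosen. Given $\f$, the terms are orthogonal. With $x_{i,I}=\bigwedge_{j\in I}x_{i,j}$ and $x_{i,\emptyset}=1$, this yields
\begin{equation}\label{cond}
\E\big(S^{n,\ka}(\theta)\mid\f\big)=\sum_{I\subset\{1,\dots,d\}}(d-|I|)!\;h^{\theta(d-|I|)}\;2d\De\sum_i|x_{i,I}|^2 .
\end{equation}
Fix an integer $N>\theta d$, and work on an event where all the numbers $K_p=\min(Q_{p,T},N)$ are constant. The expansion \eqref{wedge} and Lemma \ref{L0}a) hold, with the same proofs, for increments that are not consecutive. So for $|I|=p$, the variables $h^{-K_p}|x_{i,I}|^2$ agree on this event with variables that have uniformly bounded moments. As in step 2 above,
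\[
h^{-K_p}\,2d\De\sum_i|x_{i,I}|^2\toop C_I ,
\]
where $C_I\ge0$ does not depend on $\ka$. Moreover $C_I>0$ if $I=\{1,\dots,p\}$ and $K_p=Q_{p,T}$.

Let $\omega=\min_{0\le p\le d}(K_p+\theta(d-p))$. Since $\omega\le\theta d<N$, every minimizer $p$ has $K_p=Q_{p,T}$. Hence $h^{-\omega}$ times \eqref{cond} converges to a positive limit which does not depend on $\ka$. The blocks are independent given $\f$, so the conditional variance of $h^{-\omega}S^{n,\ka}(\theta)$ is at most a constant times
\[
\De^2\sum_i\sum_Ih^{-2K_{|I|}}|x_{i,I}|^4=O_\PP(\De).
\]
The logarithmic ratio therefore tends to $\omega=\min_p(Q_{p,T}+\theta(d-p))$. It remains to exchange the minima over $p$ and $t$, and to note that $\min_p(Q_p(t)+\theta(d-p))=\sum_j\min(w_j(t),\theta)$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{S54}

Part a) of the next lemma is familiar from probabilistic proofs of H\"ormander's theorem. We apply the lemma to countably many processes only, so one null set serves for all of them.

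\begin{lem}\label{L3}
a) Let $Y\in\s$. Almost surely, for every open interval $I$, the process $Y$ is constant on $I$ if and only if $D_0Y,\dots,D_qY$ vanish on $I$.

b) Let $Z,Y_1,\dots,Y_e$, with $e\ge0$, be $\R^d$-valued processes with components in $\s$. Almost surely the following holds. If on an open interval the $Y_j$ are linearly independent and $Z(t)=\sum_jc_j(t)Y_j(t)$, then on this interval
\[
D_aZ-\sum_jc_jD_aY_j\in\operatorname{span}(Y_1,\dots,Y_e),\qquad a=0,\dots,q .
\]
\end{lem}

\begin{proof}
a) It is enough to consider intervals with rational endpoints. We use the notation \eqref{ito}. Recall that a continuous local martingale is almost surely constant on every interval on which its quadratic variation is constant.

If $Y$ is constant on $I$, its quadratic variation over $I$ is zero, so all $\sigma^a$ vanish on $I$. Then the martingale part is constant on $I$, and $b=0$ there. The same argument applied to $\sigma^a$ gives $D_aD_aY=0$ on $I$, so $D_0Y=0$. Conversely, if all $D_aY$ vanish on $I$, then so do the $D_aD_aY$ for $a\geq1$, and hence $b$. Both parts of $Y$ are then constant on $I$.

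b) The process $Z\wedge Y_1\wedge\dots\wedge Y_e$ vanishes on the interval. Apply $D_a$, using a) and the Leibniz rule, and then substitute $Z=\sum_jc_jY_j$ in the terms where $Z$ is not differentiated. The result is
\[
\Big(D_aZ-\sum_jc_jD_aY_j\Big)\wedge Y_1\wedge\dots\wedge Y_e=0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
a) A bounded, integer-valued, lower semi-continuous function attains its maximum over an open interval on a non-empty open set. Applying this to $\dim\ea_1,\dots,\dim\ea_k$ in turn gives the density statement.

Let $t$ lie in an open interval on which $m_1,\dots,m_k$ are constant. Choose $Y_j=D_{\al_j}X$ with $|\al_j|=w_j(t)\le k$, in such a way that for each $l\le k$ the $Y_j$ with $w_j\le l$ form a basis of $\ea_l$ at time $t$. The dimensions are constant, so this remains true near $t$.

Consider a word $a\be$ of weight $k+1$, and let $l=|\be|=k+1-|a|$. If $l\ge1$, apply Lemma \ref{L3}b) to $Z=D_\be X$ and the basis of $\ea_l$. It shows that, modulo $\ea_k(t)$, the vector $D_{a\be}X_t$ is a combination of the $D_aY_j(t)$ with $w_j\le l$. Those with $w_j<l$ belong to $\ea_k(t)$. So the words of weight $k+1$ which begin with $a$ contribute at most $m_l$ dimensions modulo $\ea_k(t)$. This is also true for $l=0$, where there is one such word, and for $l=-1$, where there is none. Summing over $a$ gives \eqref{ineq}.

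b) We build a set $\mathcal W$ of words containing exactly $m_k$ words of weight $k$, starting from the empty word. The candidates of weight $k+1$ are the words $a\be$ with $\be\in\mathcal W$. There are $qm_k+m_{k-1}$ of them, and we keep any $m_{k+1}$. The resulting set contains all suffixes of its elements.

Let the components of $X$ be the iterated integrals $J^\al$ of $W$, for $\al\in\mathcal W\setminus\{\emptyset\}$, completed by zeros. We have $D_\gamma J^\al=J^\be$ if $\al=\be\gamma$, and $D_\gamma J^\al=0$ if $\gamma$ is not a suffix of $\al$. Hence $D_\gamma X=0$ for $\gamma\notin\mathcal W$. If the words are ordered by length, the matrix $(D_\gamma J^\al)_{\gamma,\al\in\mathcal W\setminus\{\emptyset\}}$ is triangular with unit diagonal. So the vectors $D_\gamma X_t$, $\gamma\in\mathcal W\setminus\{\emptyset\}$, are independent, and $m_k(t)=m_k$.

c) Suppose that $Q_{p,T}=K<\infty$. Choose an interval on which $Q_p(t)=K$ and $m_1,\dots,m_K$ are constant. If $w_j\ge w_{j-1}+3$ for some $j\le p$, then $k=w_j-1$ satisfies $m_{k-1}=m_k=0<m_{k+1}$, which contradicts \eqref{ineq}. So $1\le w_j\le2j$, and $p\le K\le p(p+1)$.

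For the converse we use b), with $w_j=\infty$ for $j>p$. Sequences with $w_1=1$ and later increments in $\{0,1\}$ satisfy \eqref{ineq} when $q\ge p$. Their sums are $p$ plus the subset sums of $\{1,\dots,p-1\}$, which gives all integers from $p$ to $p(p+1)/2$. Sequences with all increments $w_j-w_{j-1}$ in $\{1,2\}$ also satisfy \eqref{ineq}. Their sums are $p(p+1)/2$ plus the subset sums of $\{1,\dots,p\}$, which gives the remaining integers. A constant process gives $\infty$.

d) Suppose that $Q_{p,T}=\infty$, so that $\ea_\infty(t)=\bigcup_k\ea_k(t)$ has dimension less than $p$ on $[0,T]$. In a given open interval, pick a time at which this dimension takes its largest value $e$, and a basis $Y_j=D_{\al_j}X$, $j\le e$, at that time. It remains a basis of $\ea_\infty$ on an open interval $I$. If $e=0$, then $X$ is constant on $I$ by Lemma \ref{L3}a).

Otherwise let $Y=Y_1\wedge\dots\wedge Y_e$. Each $D_aY_j$ lies in $\ea_\infty$, so $D_aY$ is proportional to $Y$ on $I$. After shrinking $I$, some coordinate $Y'$ of $Y$ satisfies $|Y'|>1/m$ on $I$, for an integer $m$. Let $Z$ be a smooth function of $Y$ which equals $Y/Y'$ where $|Y'|>1/m$. On $I$ the chain rule gives $D_aZ=0$ and $D_a(Z\wedge X)=Z\wedge D_aX=0$. By Lemma \ref{L3}a), both $Z$ and $Z\wedge X$ are constant on $I$. So $X$ stays in a translate of a fixed subspace of dimension $e<p$.

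Conversely, if $Q_{p,T}<\infty$, then $Q_p(t)<\infty$ on some open interval. Suppose that on a subinterval the path stays in an affine subspace of dimension less than $p$. For a rational $t$ inside it, we then have $\widetilde Q_p^n(t)=\infty$ for all large $n$, while $Q_p(t)<\infty$. By Theorem \ref{T3}, this has probability zero for each rational $t$.
\end{proof}

\subsection{Proof of Theorems \ref{T4} and \ref{T5}}\label{S55}

Let $\la_k$ be the real vector space of vector fields spanned by the brackets of weight at most $k$. Then $[\la_k,\la_l]\subset\la_{k+l}$. Put $v_0=0$ and $v_j(x)=\inf\{k:\dim L_k(x)\ge j\}$, so that $\ell_k(x)$ of the numbers $v_j(x)$ are equal to $k$. Under \eqref{sde} we have $D_\al(f(X))=(V_\al f)(X)$ for smooth $f$, where $V_\al=V_{a_1}\cdots V_{a_m}$.

\begin{proof}[Proof of Theorem \ref{T4}]
The argument is of Poincar\'e--Birkhoff--Witt type, as in \cite{Be}. Fix $x=X_t$ and $k\le N$. Let $\mathcal D$ be the span of the functionals
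\begin{equation}\label{func}
f\mapsto Z_1\cdots Z_mf(x),\qquad m\ge1,\quad Z_i\in\la_{l_i},\quad l_1+\dots+l_m\le k .
\end{equation}
Expanding the brackets shows that $\mathcal D$ is also spanned by the functionals $f\mapsto V_\al f(x)$ with $1\le|\al|\le k$. These annihilate constants and involve derivatives of order at most $N$. An element of $\mathcal D$ is therefore determined by its values on the monomials of degrees $1,\dots,N$. Hence $\dim\mathcal D=\dim\ea^{(N)}_k(t)$.

Let $e=\dim L_k(x)$. Choose $Y_j\in\la_{v_j}$, $j\le e$, such that for each $l\le k$ the vectors $Y_j(x)$ with $v_j\le l$ form a basis of $L_l(x)$. We claim that the functionals
\begin{equation}\label{basis}
f\mapsto Y_1^{\mu_1}\cdots Y_e^{\mu_e}f(x),\qquad\mu\in\N^e\setminus\{0\},\quad\sum_j\mu_jv_j\le k,
\end{equation}
form a basis of $\mathcal D$.

Their principal symbols $\prod_j\langle Y_j(x),\xi\rangle^{\mu_j}$ are distinct monomials in independent linear forms of $\xi$. Looking at the terms of highest order in a linear relation shows that the functionals are independent.

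We show by induction on $m$ that they span every functional \eqref{func}. Exchanging two adjacent factors changes \eqref{func} by a functional of the same type with $m-1$ factors, so we may reorder the factors freely. Write each $Z_i$ as a combination, with constant coefficients, of the $Y_j$ with $v_j\le l_i$, plus an element of $\la_{l_i}$ which vanishes at $x$. Expand the product. A term containing a factor which vanishes at $x$ becomes zero once this factor is moved to the left. Every other term can be reordered into the form \eqref{basis}. This proves the claim.

It follows that, for $k\le N$, the number $m^{(N)}_k(t)$ counts the $\mu$ with $\sum_j\mu_jv_j=k$. This is \eqref{hilb}. The coefficient of $z^k$ on its right side is $\ell_k$ plus a function of $\ell_1,\dots,\ell_{k-1}$. So the weights of $X^{(N)}$ not exceeding $N$ determine $\ell_1,\dots,\ell_N$, and Theorem \ref{T3} completes the proof.
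\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Let $e=\Lambda_T$. If $e=0$, all the $V_a$ vanish along the path, and all three terms in \eqref{sand} are infinite. Assume now that $e\ge1$.

1) At every time $t\le T$, at most $e$ of the $v_j(X_t)$ are finite, and each is at least $1$. By Theorem \ref{T4}, for $k\le N$ the number of weights of $X^{(N)}$ not exceeding $k$ is at most the number of $\mu\in\N^e\setminus\{0\}$ with $\mu_1+\dots+\mu_e\le k$. The $p$ smallest values of $\mu_1+\dots+\mu_e$ are at most $p\le N$. They therefore bound the first $p$ weights from below, and $Q^{(N)}_p(t)\ge\underline Q_e(p)$.

2) By semi-continuity there are an integer $K$ and an open interval $I\subset[0,T]$ on which $\dim L_K(X_t)=e$ and $\ell_1(X_t),\dots,\ell_K(X_t)$ are constant. We show that $v_j\le v_{j-1}+2$ on $I$ for all $j\le e$.

Suppose that this fails for some $j$, and put $k=v_j-1\ge2$. Then $L_k(X_t)=L_{k-2}(X_t)$ on $I$, and this space has dimension $j-1$. Fix $t\in I$, and choose brackets $Y_1,\dots,Y_{j-1}$ of weight at most $k-2$ whose values form a basis of it at all times near $t$. By the Jacobi identity, $\la_{k+1}$ is spanned by $\la_k$ and the fields $[V_a,Z]$, where $Z$ is a bracket of weight $k+1-|a|$. For such a $Z$ we have $Z(X)=\sum_ic_iY_i(X)$ near $t$. Every smooth vector field $Y$ satisfies
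\[
D_a\big(Y(X)\big)=[V_a,Y](X)+\nabla V_a(X)\,Y(X).
\]
Insert this in Lemma \ref{L3}b). The terms containing $\nabla V_a$ cancel, and we get
\[
[V_a,Z](X_t)-\sum_ic_i(t)\,[V_a,Y_i](X_t)\in L_{k-2}(X_t).
\]
Each $[V_a,Y_i]$ has weight at most $k$. Hence $L_{k+1}(X_t)=L_k(X_t)$, which contradicts $v_j=k+1$.

3) We thus have $v_j\le2j$ on $I$ for $j\le e$. The $p$ smallest values of $\sum_j\mu_jv_j$ are at most $pv_1\le N$. By Theorem \ref{T4} they are the first $p$ weights of $X^{(N)}$, and their sum is at most $\overline Q_e(p)$. Together with step 1, this proves \eqref{sand}.

By \eqref{sep}, the intervals $[\underline Q_e(p),\overline Q_e(p)]$, $1\le e\le d$, are disjoint and move to the left as $e$ increases. Their endpoints are integers, and $\overline Q_1(p)=p(p+1)=M-1$. The remaining claims now follow from the last statement of Corollary \ref{C1}, applied to $X^{(N)}$.
\end{proof}

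\end{document}
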